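# Optimal Compression of Identically Prepared States at a Prescribed Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a bounded number of qubits, the memory needed to store $n$ copies of a $d$-level state with trace-distance error $\epsilon$, for fixed $d$ and all $0\le\epsilon\le1/2$. The result covers completely unknown states, and states with a fixed known spectrum whose nonzero eigenvalues are distinct. For mixed states of the second kind, the cost changes behavior at $\epsilon=n^{-1/2}$ and at $\epsilon=n^{-1}$. For every fixed spectrum, including degenerate ones, we also find the exact additive constant when $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$.

*Introduction.* Many copies of a quantum state carry two kinds of information, one about the eigenvalues and one about the eigenvectors. Both fit in a memory that grows only logarithmically with the number of copies [1,2]. Here we ask how each of them contributes to the memory when the required accuracy increases.

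Yang, Chiribella, and Hayashi [3] showed that, to leading order and with vanishing error, $n$ identically prepared qubits cost $\log n$ qubits if the spectrum is known, and a further $\frac12\log n$ bits if it is not. Yang, Bai, Chiribella, and Hayashi [4] obtained the leading cost $\frac12\log n$ per parameter for full-rank, nondegenerate qudit states. Hayashi and Tan [5] treated classical families.

The sharpest result so far is due to Hayden, Maloney, Wang, and Yang [6]. For a known spectrum with distinct nonzero eigenvalues, they found the optimal additive constant at vanishing error and attained it with error $O(\log n/\sqrt n)$. They anticipate an extension to repeated eigenvalues [7]. These results do not determine the cost of a prescribed error $\epsilon=\epsilon(n)$.

In this paper we find that cost. A protocol for a family of states on $\mathbb C^d$ is a pair of channels $(\mathcal E,\mathcal D)$, into and out of a memory of dimension $d_{\rm enc}$. Classical registers count toward $d_{\rm enc}$. The error is the maximum of $\frac12\|\mathcal D\circ\mathcal E(\rho^{\otimes n})-\rho^{\otimes n}\|_1$ over the family. We write $M_p(n,\epsilon)$ for the least value of $\log d_{\rm enc}$ that permits error at most $\epsilon$ on the states with spectrum $p$, and $M_{\rm all}(n,\epsilon)$ for the same quantity on all states. Logarithms are binary.

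Let $p_1\ge\dots\ge p_d$ have $r$ nonzero entries. We exclude the uniform spectrum, which needs no memory. Define
$$
\mathsf X=\{(i,j):p_i>p_j\},\qquad f=|\mathsf X|,\qquad \Delta_p=\prod_{(i,j)\in\mathsf X}\frac{p_i-p_j}{j-i},
$$
$$
\Psi(n,\epsilon)=\begin{cases}1& \epsilon\ge n^{-1/2},\\ 1/(\epsilon\sqrt n)& n^{-1}\le\epsilon\le n^{-1/2},\\ \min\big\{n,\sqrt{n\ln(e/(n\epsilon))}\big\}&\epsilon\le n^{-1},\end{cases}
$$
with the convention $1/0=\infty$.

**Theorem 1.** *Let $d\ge2$, $n\ge1$, and $0\le\epsilon\le1/2$.*

*(i) For every nonuniform spectrum $p$,*
$$M_p(n,\epsilon)\ge f\log n+(r-1)\log\Psi(n,\epsilon)-O(1).\tag{1}$$
*Equality holds up to $O(1)$ if the nonzero entries of $p$ are distinct.*

*(ii) For every nonuniform spectrum $p$ there is a constant $C_p$ such that, for $\epsilon\ge C_p/\sqrt n$,*
$$M_p(n,\epsilon)=f\log n+\log\Delta_p+O(\epsilon).\tag{2}$$

*(iii) For the family of all states,*
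$$M_{\rm all}(n,\epsilon)=\frac{d^2-1}2\log n+\frac{d-1}2\log\min\Big\{\frac1\epsilon,n\Big\}+O(1).\tag{3}$$
*This total is attained with $\frac{d(d-1)}2\log n+O(1)$ qubits, the rest of the memory being classical.*

*The implied constants depend only on $p$ in (i) and (ii), and only on $d$ in (iii).*

For qubits and $\epsilon=n^{-a}$, the optimal coefficient of $\log n$ is therefore:

| | $0<a\le\frac12$ | $\frac12\le a\le1$ | $a\ge1$ |
|---|---|---|---|
| known spectrum, $\frac12<p_1<1$ | $1$ | $\frac12+a$ | $\frac32$ |
| unknown state | $\frac{3+a}2$ | $\frac{3+a}2$ | $2$ |

Part (ii) extends the constant of Ref. [6] to all multiplicities and removes the logarithm from the error. By part (i), for mixed states the order $n^{-1/2}$ cannot be improved with any bounded amount of extra memory. Part (iii) shows that, for an unknown state, vanishing error is incompatible with a bounded additive term.

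Below, $c$ and $C$ denote positive constants with the dependence stated in the theorem, and may change from line to line. The norm $|\cdot|$ on vectors is Euclidean. We take $n$ large, since bounded values of $n$ are absorbed in the constants.

*Protocol for a known spectrum.* We use standard facts on the representations of $\mathsf U(d)$ [8]. For a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$, let $\pi_\lambda$ be the irreducible polynomial representation with highest weight $\lambda$. Its space is $\mathcal R_\lambda$, its character is $s_\lambda$, and its dimension is
$$d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}.\tag{4}$$
The row gaps are $a_i(\lambda)=\lambda_i-\lambda_{i+1}$, with $\lambda_{d+1}=0$. The Schur transform gives
$$\rho^{\otimes n}\simeq\bigoplus_{\lambda\vdash n}q_\lambda\,\rho_\lambda\otimes\frac{I}{m_\lambda},\qquad \rho_\lambda=\frac{\pi_\lambda(\rho)}{s_\lambda(p)},\qquad q_\lambda=m_\lambda s_\lambda(p),$$
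where $m_\lambda$ is the multiplicity. We have $q_\lambda>0$ exactly when $\lambda$ has at most $r$ rows. The multiplicity registers can be discarded and restored, so it is equivalent to compress $\bigoplus_\lambda q_\lambda\rho_\lambda$.

As in Ref. [3], we move between blocks by cloning. Suppose that $\kappa$ and $\nu$ are partitions and $\lambda=\kappa+\nu$. Let $V:\mathcal R_\lambda\to\mathcal R_\kappa\otimes\mathcal R_\nu$ be the isometric intertwiner. The generalization of Werner's cloner [9] used in Refs. [6,10], and its reverse, are
$$\mathcal C_{\kappa\to\lambda}(X)=\frac{d_\kappa}{d_\lambda}V^\dagger(X\otimes I)V,\qquad \mathcal C_{\lambda\to\kappa}(X)=\operatorname{Tr}_\nu[VXV^\dagger].$$
Our first ingredient is an error bound that, unlike Theorem 2 of Ref. [6], is uniform over all spectra. Put $p^\lambda=\prod_ip_i^{\lambda_i}$ and $\phi_\lambda=s_\lambda(p)/(d_\lambda p^\lambda)$.

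**Lemma 1.** *Let $\rho$ be any state of rank $r$, and let $\lambda=\kappa+\nu$ have at most $r$ rows. The two channels above convert $\rho_\kappa$ and $\rho_\lambda$ into each other with error at most $1-\phi_\lambda/\phi_\kappa$. Moreover,*
$$d_\kappa/d_\lambda\le\phi_\lambda/\phi_\kappa\le1.$$

The proof is in Appendix A. For arbitrary $\lambda,\mu$ we set $\mathcal C_{\lambda\to\mu}=\mathcal C_{\kappa\to\mu}\circ\mathcal C_{\lambda\to\kappa}$, where $\kappa=\lambda\wedge\mu$ is the partition with gaps $\min\{a_i(\lambda),a_i(\mu)\}$.

The second ingredient describes the typical blocks. Take $\rho=\operatorname{diag}(p)$ and let $\mathsf G$ be the group of unitaries commuting with it. The highest weight vector of $\mathcal R_\lambda$ generates an irreducible $\mathsf G$-space $\mathcal L_\lambda$, with projector $P_\lambda$ and dimension $l_\lambda$. By Eq. (4),
$$N_\lambda:=\frac{d_\lambda}{l_\lambda}=\prod_{(i,j)\in\mathsf X}\frac{\lambda_i-\lambda_j+j-i}{j-i}.\tag{5}$$

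Let $4\gamma_0$ be the smallest nonzero gap $a_i(p)$. Let $\mathsf T^+$ consist of the partitions, of any size, with at most $r$ rows and $|\lambda-np|\le\gamma_0n$. Let $\mathsf T\subset\mathsf T^+$ consist of the partitions of $n$ with $|\lambda-np|\le\gamma n$. The small constant $\gamma\le\gamma_0/(2d^2)$ is fixed in Appendix D. On $\mathsf T^+$, the function $\ln(N_\lambda/n^f)$ is bounded and has Lipschitz constant $O(1/n)$.

**Lemma 2.** *Put $\zeta_\lambda=\operatorname{Tr}[P_\lambda\rho_\lambda]$, $\zeta=\prod_{\mathsf X}(1-p_j/p_i)$, and $x=\max_{\mathsf X}p_j/p_i<1$. On $\mathsf T^+$,*
$$\zeta_\lambda=\zeta+O(e^{-cn}),\qquad \rho_\lambda\le\frac{\zeta_\lambda}{l_\lambda}\big[(1-x)P_\lambda+xI\big].\tag{6}$$
*For every $\lambda\vdash n$,*
$$q_\lambda\le Cn^{-(r-1)/2}e^{-c|\lambda-np|^2/n}.\tag{7}$$
*The reverse inequality holds, with $c$ and $C$ exchanged, if $\lambda\in\mathsf T$ and $a_i(\lambda)\ge\sqrt n$ for all $i<r$.*

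The proof is in Appendix B. Suppose that $\lambda,\mu\in\mathsf T^+$ are within $\gamma n$ of $np$. Then $\lambda\wedge\mu$ lies in $\mathsf T^+$, within $C|\lambda-\mu|$ of both. Since $\phi_\lambda=1/(\zeta_\lambda N_\lambda)$, the two lemmas give
$$\|\mathcal C_{\lambda\to\mu}(\rho_\lambda)-\rho_\mu\|_1\le C|\lambda-\mu|/n.\tag{8}$$
By covariance, this holds for every eigenbasis.

The protocol uses a codebook $\mathsf Z$ of partitions and a map $\lambda\mapsto z(\lambda)\in\mathsf Z$.

- *Encoder.* Measure $\lambda$, apply $\mathcal C_{\lambda\to z(\lambda)}$, and keep the result in the memory $\bigoplus_{z\in\mathsf Z}\mathcal R_z$.
- *Decoder.* Read $z$, draw $\mu$ from $q$ conditioned on $z(\mu)=z$, and apply $\mathcal C_{z\to\mu}$.

All codewords will lie in $\mathsf T^+$, within $\gamma n$ of $np$. Compare the memory with the ideal state $\sum_\lambda q_\lambda\rho_{z(\lambda)}$, and apply Eq. (8) once to each stage. The error is at most
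$$\frac Cn\sum_{\lambda\in\mathsf T}q_\lambda|\lambda-z(\lambda)|+Ce^{-cn}.\tag{9}$$

With the single codeword $z_0=(\lfloor np_i\rfloor)_i$, this is $O(n^{-1/2})$ by Eq. (7). Equal eigenvalues give equal rows of $z_0$. Hence $l_{z_0}=1$ and $d_{z_0}=\Delta_pn^f[1+O(1/n)]$, which proves the upper bound in Eq. (2). Appendix C gives codebooks that attain Eq. (1).

*Optimality for a known spectrum.* We show that the loss in Eq. (8) is unavoidable, so an accurate protocol must remember $\lambda$ to within $O(n\epsilon)$. This holds even though the distribution of $\lambda$ is known in advance.

Take any protocol with error at most $\epsilon$ for the states $\bigoplus_\lambda q_\lambda\rho_\lambda$. Average it over the action of $\mathsf U(d)$:
$$\Lambda(X)=\int dg\;g^\dagger\,\mathcal D\circ\mathcal E(gXg^\dagger)\,g.$$
The channel $\Lambda$ is covariant and also has error at most $\epsilon$. By Schur's lemma, its component from $\mathcal R_\lambda$ to $\mathcal R_\mu$ is $K_{\lambda\mu}\mathcal N_{\lambda\mu}$, where $K$ is a stochastic matrix and $\mathcal N_{\lambda\mu}$ is a covariant channel. Define
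$$u_{\lambda\mu}=\operatorname{Tr}[P_\mu\,\mathcal N_{\lambda\mu}(P_\lambda/l_\lambda)]\in[0,1].$$

The next lemma is a form of the usual dimension bound for decoding messages [11].

**Lemma 3.** $\;d_{\rm enc}\ge\sum_\mu N_\mu\max_\lambda K_{\lambda\mu}u_{\lambda\mu}$.

*Proof.* Every memory state is at most $I$. If $\Pi_\mu$ projects onto $\mathcal R_\mu$, then
$$K_{\lambda\mu}u_{\lambda\mu}\le\int dg\,\operatorname{Tr}[gP_\mu g^\dagger\mathcal D(I)]=\operatorname{Tr}[\Pi_\mu\mathcal D(I)]/N_\mu.$$
Multiply by $N_\mu$, sum over $\mu$, and use $\operatorname{Tr}\mathcal D(I)=d_{\rm enc}$. ∎

Give $(\lambda,\mu)$ the joint distribution $q_\lambda K_{\lambda\mu}$. Let $\Omega$ be the event that both belong to $\mathsf T$, and write $\mathbb E_\Omega[Y]=\mathbb E[Y1_\Omega]$. The central estimate is proved in Appendix D.

**Lemma 4.** *There is $c_0>0$ such that, for $\epsilon\ge e^{-c_0n}$,*
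$$\Pr[\Omega^c]\le C\epsilon,\qquad \mathbb E_\Omega[1-u_{\lambda\mu}]\le C\epsilon,\qquad \mathbb E_\Omega|\lambda-\mu|\le Cn\epsilon.$$

On $\mathsf T$ we have $N_\mu\ge\Delta_pn^f(1-C|\mu-np|/n)$. Lemmas 2–4 therefore give
$$d_{\rm enc}\ge\mathbb E_\Omega[N_\mu u_{\lambda\mu}]\ge\Delta_pn^f\,(1-C\epsilon-Cn^{-1/2}).$$
This proves the lower bound in Eq. (2) for $\epsilon$ below a small constant.

Next, for $w\ge1$, a ball of radius $w$ has $q$-probability at most $C(w/\sqrt n)^{r-1}$, by Eq. (7). Hence, for every $\mathsf S\subset\mathsf T$,
$$\sum_{\mu\in\mathsf S}N_\mu\max_\lambda K_{\lambda\mu}u_{\lambda\mu}\ \ge\ cn^f\Big(\frac{\sqrt n}{w}\Big)^{r-1}\mathbb E_\Omega\big[u_{\lambda\mu}1_{\{\mu\in\mathsf S,\ |\lambda-\mu|\le w\}}\big].\tag{10}$$
For $n^{-1}\le\epsilon\le n^{-1/2}$, take $\mathsf S=\mathsf T$ and let $w$ be a large constant times $n\epsilon$. Lemma 4 and Markov's inequality make the expectation at least $1/2$. Lemma 3 then gives Eq. (1). The remaining ranges of $\epsilon$ are treated in Appendix E.

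*Protocol for arbitrary states.* For an unknown spectrum, Ref. [3] divides the values of the total spin into intervals and resamples uniformly within an interval. We use overlapping tent functions, a device familiar from the comparison of statistical experiments [12]. They preserve the mean of $\lambda$, which cancels the first-order error. We also let the widths depend on the row gaps, so that the protocol remains accurate near degenerate and singular states.

Fix a small $\delta>0$. For $b\in\{1,2,4,\dots\}$, let $\chi_b$ be the function that equals $1$ at $b$, vanishes outside $(b/2,2b)$, and is linear on $[b/2,b]$ and $[b,2b]$. For a vector $A=(A_1,\dots,A_d)$ of such scales, put
$$\chi_A(\lambda)=\prod_i\chi_{A_i}(a_i(\lambda)+1).$$
Then $\sum_A\chi_A(\lambda)=1$ for every partition $\lambda$.

For each $A$, choose an index $j$ with $A_j$ maximal. Let $\omega_i$ be the vector of $i$ ones followed by zeros, and set
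$$v_i=j\omega_i-i\omega_j,\qquad w_i=\big\lceil\sqrt{\delta A_i}\,\big\rceil\qquad(i\ne j).$$
The $v_i$ are independent and generate a sublattice of bounded index among the integer vectors with sum zero. Split the integer vectors with sum $n$ into cosets of this sublattice. In each coset, fix an origin $o$ and write $\lambda=o+\sum_it_i(\lambda)v_i$.

A *node* is a point $z$ such that $w_i$ divides $t_i(z)$ for all $i\ne j$. Its tent is
$$h_z(\lambda)=\prod_{i\neq j}\max\Big\{0,\,1-\frac{|t_i(\lambda)-t_i(z)|}{w_i}\Big\}$$
on the coset of $z$, and zero elsewhere. With $W=\prod_iw_i$, the tents satisfy
$$\sum_zh_z(\lambda)=1,\quad\sum_zh_z(\lambda)z=\lambda,\quad\sum_\lambda h_z(\lambda)=W,\quad\sum_\lambda h_z(\lambda)\lambda=Wz.\tag{11}$$

- *Encoder.* Measure $\lambda$. Draw $A$ with probability $\chi_A(\lambda)$, and then a node $z$ with probability $h_z(\lambda)$. Store $(A,z)$ classically, and store the output of $\mathcal C_{\lambda\to z}$ in a quantum register.
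- *Decoder.* Draw $\mu$ with probability $h_z(\mu)/W$ and apply $\mathcal C_{z\to\mu}$.

Appendix F shows that $z$ and $\mu$ are always partitions, that there are $O((n/\delta)^{(d-1)/2})$ labels, and that the error is $O(\delta)$ uniformly over all states. The quantum register needs dimension at most $(n+1)^{d(d-1)/2}$.

For $\epsilon\ge1/n$, we take $\delta$ to be a small constant times $\epsilon$. For smaller $\epsilon$, we store $\lambda$ and its block exactly, using $O(n^{d-1})$ labels. This proves the upper bound in Eq. (3).

*Optimality for the full model.* The matrix $K$ does not depend on the input, so it must nearly preserve $q$ for all spectra at once. Comparing two spectra at distance of order $n^{-1/2}$ shows that typically $|\lambda-\mu|=O(\sqrt{n\epsilon})$. Equation (10) then bounds the memory used by one window of width $O(\sqrt n)$, and Lemma 3 adds the contributions of disjoint windows. Appendix G contains the proof.

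*Conclusion.* For an unknown state, every halving of the error costs $(d-1)/2$ bits, up to a bounded total correction, until $\epsilon$ reaches $1/n$. For a known spectrum with distinct nonzero eigenvalues, accuracy has bounded cost down to $n^{-1/2}$. Each further halving costs $r-1$ bits, in the same sense, down to $1/n$.

For repeated nonzero eigenvalues and $\epsilon<C_p/\sqrt n$, we have proved only the lower bound (1), and the exact cost remains open. All our optimality statements concern the total memory, within which qubits can be traded for bits [4].

## Appendix A. Proof of Lemma 1

Schur's lemma gives $\operatorname{Tr}_\nu[VV^\dagger]=(d_\lambda/d_\kappa)I$, so both maps are channels. The largest eigenvalue of $\pi_\nu(\rho)$ is $p^\nu$. Thus
$$\pi_\lambda(\rho)=V^\dagger[\pi_\kappa(\rho)\otimes\pi_\nu(\rho)]V\le p^\nu\,V^\dagger[\pi_\kappa(\rho)\otimes I]V.$$
After normalization, this reads
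$$\mathcal C_{\kappa\to\lambda}(\rho_\kappa)\ge(\phi_\lambda/\phi_\kappa)\,\rho_\lambda.$$

For the reverse channel, the intertwining relation for $\sqrt\rho$ gives
$$\operatorname{Tr}_\nu[V\pi_\lambda(\rho)V^\dagger]=\pi_\kappa(\sqrt\rho)\operatorname{Tr}_\nu\big[(I\otimes\pi_\nu(\rho))VV^\dagger\big]\pi_\kappa(\sqrt\rho)\le p^\nu\frac{d_\lambda}{d_\kappa}\pi_\kappa(\rho).$$
Equivalently,
$$\rho_\kappa\ge(\phi_\lambda/\phi_\kappa)\,\mathcal C_{\lambda\to\kappa}(\rho_\lambda).$$
If two states satisfy $\sigma\ge t\tau$, then $t\le1$ and their trace distance is at most $1-t$. This proves both error bounds and $\phi_\lambda\le\phi_\kappa$.

Finally, $s_\kappa(p)$ is a sum of monomials indexed by the Gelfand–Tsetlin patterns with top row $\kappa$. Adding the highest-weight pattern of $\nu$ entrywise maps these injectively to patterns with top row $\lambda$, and multiplies each monomial by $p^\nu$. Hence $s_\lambda(p)\ge p^\nu s_\kappa(p)$, which is the inequality $\phi_\lambda/\phi_\kappa\ge d_\kappa/d_\lambda$. ∎

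## Appendix B. Proof of Lemma 2

The weights of $\mathcal R_\lambda$ have the form $y=\lambda-\sum_ik_i(e_i-e_{i+1})$, with integers $k_i\ge0$. The space $\mathcal L_\lambda$ is the sum of the weight spaces for which $k_i=0$ whenever $p_i>p_{i+1}$. On weight $y$, the operator $\pi_\lambda(\rho)$ equals $p^y$. This is $p^\lambda$ on $\mathcal L_\lambda$ and at most $xp^\lambda$ on its complement. We obtain the operator inequality in Eq. (6), with $\zeta_\lambda=l_\lambda p^\lambda/s_\lambda(p)$.

To estimate the character, use
$$s_\lambda(p)=\lim_{y\to p}\frac{\det(y_i^{\lambda_j+r-j})_{i,j\le r}}{\prod_{i<j\le r}(y_i-y_j)}.$$
Group the rows into blocks of equal $p_i$, and take the Laplace expansion along these blocks. Each minor, divided by the Vandermonde determinant of its block, is a Schur polynomial. Its limit is a power of the common eigenvalue times a dimension that is polynomially bounded in $n$.

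The term in which each block receives its own columns equals $l_\lambda p^\lambda/\zeta$. In any other term, there is a block boundary $k<r$ at which the total exponent of the first $k$ rows falls by at least $a_k(\lambda)\ge2\gamma_0n$. No such total increases. These terms are therefore at most $n^Cx^{2\gamma_0n}p^\lambda$ in absolute value. This proves Eq. (6).

For the probabilities, use
$$m_\lambda=n!\,\frac{\prod_{i<j\le r}(\lambda_i-\lambda_j+j-i)}{\prod_{i\le r}(\lambda_i+r-i)!}.\tag{B1}$$
Let $h$ count the pairs $i<j\le r$ with $p_i=p_j$. On $\mathsf T$, Eq. (6) and Stirling's formula show that $q_\lambda$ is within constant factors of
$$\frac{l_\lambda^2}{n^h}\,n^{-(r-1)/2}\,e^{-nD(\lambda/n\|p)},$$
where $D$ is the relative entropy in natural units. On this set, $nD(\lambda/n\|p)$ is within constant factors of $|\lambda-np|^2/n$. Also $l_\lambda\le C(1+|\lambda-np|)^h$, and $l_\lambda^2\ge cn^h$ when $a_i(\lambda)\ge\sqrt n$ for all $i<r$. Both bounds on $q_\lambda$ follow on $\mathsf T$.

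Outside $\mathsf T$, the inequalities $m_\lambda\le n!/\prod_i\lambda_i!$ and $s_\lambda(p)\le d_\lambda p^\lambda$ give $q_\lambda\le d_\lambda e^{-nD(\lambda/n\|p)}$. Pinsker's inequality then gives Eq. (7), since the polynomial prefactor is absorbed when $|\lambda-np|>\gamma n$. ∎

Summing Eq. (7) over the lattice gives the tail bound
$$q\{|\lambda-np|\ge t\sqrt n\}\le Ce^{-ct^2}.\tag{B2}$$

## Appendix C. Precision analysis for a known spectrum

Assume that the nonzero eigenvalues are distinct. Every partition of size at most $n$ with at most $r$ rows then has $d_\lambda\le(n+1)^f$. It suffices to use $O(\Psi^{r-1})$ codewords.

Exact storage uses $O(n^{r-1})$ codewords. This settles the case $r=1$. It also settles $\epsilon\le e^{-c'n}$ for any fixed $c'>0$, because $\Psi\ge cn$ there. We may therefore assume that $r\ge2$ and that the last term of Eq. (9) is at most $\epsilon/2$.

For parameters $t\ge1$ and $w>0$, divide $\mathsf T$ into shells
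$$\mathsf T_k=\{\lambda\in\mathsf T:kt\sqrt n\le|\lambda-np|<(k+1)t\sqrt n\},\qquad k\ge0.$$
If $2^kw<(k+1)t\sqrt n$, add a maximal $2^kw$-separated subset of $\mathsf T_k$ to the codebook, and map each point of the shell to a nearest member. Map all remaining partitions to $z_0$. In either case, $|\lambda-z(\lambda)|\le2^{k+1}w$ on $\mathsf T_k$.

A volume estimate in dimension $r-1$ gives
$$|\mathsf Z|\le1+\sum_{k\ge0}\Big(\frac{3(k+1)t\sqrt n}{2^kw}\Big)^{r-1}\le1+C\Big(\frac{t\sqrt n}w\Big)^{r-1}.$$

For $\epsilon\ge1/n$, take $t=1$. By Eq. (B2), the sum in Eq. (9) is at most $Cw$. We can thus take $w$ to be a small constant times $n\epsilon$.

For $\epsilon<1/n$, take $w=1$. Every point of $\mathsf T_0$ is now a codeword, so the sum is at most
$$C\sum_{k\ge1}2^ke^{-ck^2t^2}\le Ce^{-ct^2}.$$
We can thus take $t$ to be a large constant times $\sqrt{\ln(e/(n\epsilon))}$.

In both cases the error is at most $\epsilon$ and $|\mathsf Z|=O(\Psi^{r-1})$. ∎

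## Appendix D. Proof of Lemma 4

The constant $c_0$ is chosen after $\gamma$, so that all exponentially small terms below are $O(\epsilon)$.

The law of $\mu$ is within total variation distance $\epsilon$ of $q$. Together with Eq. (B2), this gives $\Pr[\Omega^c]\le C\epsilon$. It also gives, for every function $F$ on $\mathsf T$,
$$\big|\mathbb E_\Omega[F(\lambda)-F(\mu)]\big|\le C\epsilon\max_{\mathsf T}|F|.\tag{D1}$$
Set
$$\alpha=\mathbb E_\Omega[1-u_{\lambda\mu}],\qquad\beta=\mathbb E_\Omega|\lambda-\mu|/n.$$
We bound each of these quantities in terms of the other.

**The top eigenspace.** This step uses the gap below the largest eigenvalue of $\rho_\lambda$, as does the converse of Ref. [6] for a single representation with a simple top eigenvalue.

Covariance implies $\mathcal N_{\lambda\mu}(I)=(d_\lambda/d_\mu)I$. By Eq. (6), on $\Omega$,
$$\operatorname{Tr}[P_\mu\mathcal N_{\lambda\mu}(\rho_\lambda)]\le\zeta_\lambda\Big[(1-x)u_{\lambda\mu}+x\frac{N_\lambda}{N_\mu}\Big].$$
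The test $\bigoplus_{\mu\in\mathsf T}P_\mu$ accepts the input with probability $\zeta+O(e^{-cn})$. It must accept the output with probability at least $\zeta-C\epsilon$. Averaging the last inequality and rearranging, we find
$$(1-x)\alpha\le C\epsilon+x\,\mathbb E_\Omega[N_\lambda/N_\mu-1].$$

Take $F(\lambda)=\ln(N_\lambda/n^f)$. Its Lipschitz bound gives
$$N_\lambda/N_\mu-1\le F(\lambda)-F(\mu)+C|\lambda-\mu|^2/n^2.$$
On $\Omega$ we have $|\lambda-\mu|\le2\gamma n$. Equation (D1) therefore yields
$$\alpha\le C\epsilon+C_1\gamma\beta,\tag{D2}$$
with $C_1$ independent of $\gamma$.

**The loss from changing the highest weight.** Fix $\lambda,\mu\in\mathsf T$, and write $u=u_{\lambda\mu}$ and $B(\lambda)=\sum_{\mathsf X}(\lambda_i-\lambda_j)$. We claim that
$$c|\lambda-\mu|\le Cn(1-u)+B(\lambda)-B(\mu),\tag{D3}$$
with constants depending only on $d$. The case $u=0$ is immediate, so assume $u>0$.

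Take a covariant Stinespring isometry $V:\mathcal R_\lambda\to\mathcal R_\mu\otimes\mathcal F$ for $\mathcal N_{\lambda\mu}$, where $\mathcal F$ carries a unitary representation of $\mathsf U(d)$. Schur's lemma for $\mathsf G$ gives
$$P_\mu VP_\lambda=\sqrt u\,V_0,$$
where $V_0:\mathcal L_\lambda\to\mathcal L_\mu\otimes\mathcal F$ is an isometric $\mathsf G$-intertwiner. The state $\sigma=\operatorname{Tr}_{\mathcal L_\mu}[V_0V_0^\dagger]/l_\lambda$ is $\mathsf G$-invariant.

For $(i,j)\in\mathsf X$, let $J$ and $L$ represent the matrix $|i\rangle\langle j|$ in the Lie algebra actions on $\mathcal R_\mu$ and $\mathcal F$. Put $H_{ij}=[L,L^\dagger]$. This raising generator annihilates both $\mathcal L_\lambda$ and $\mathcal L_\mu$. Hence $(J+L)VP_\lambda=0$, and
$$LP_\mu VP_\lambda=-P_\mu J(I-P_\mu)VP_\lambda.$$
Since $JP_\mu=0$, the operator norm satisfies $\|P_\mu J\|^2=\|P_\mu[J,J^\dagger]P_\mu\|\le n$. Taking squared Hilbert–Schmidt norms and dividing by $l_\lambda$ gives
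$$u\operatorname{Tr}[\sigma L^\dagger L]\le n(1-u).$$

The operator $L^\dagger L$ commutes with $H_{ij}$, and it dominates both $0$ and $-H_{ij}$. It therefore dominates $(|H_{ij}|-H_{ij})/2$. Also, $\sum_{\mathsf X}(|i\rangle\langle i|-|j\rangle\langle j|)$ commutes with $\mathsf G$ and acts on $\mathcal L_\lambda$ as the scalar $B(\lambda)$. Thus $\sum_{\mathsf X}\operatorname{Tr}[\sigma H_{ij}]=B(\lambda)-B(\mu)$. Summing over $\mathsf X$, we obtain
$$u\Big(\sum_{\mathsf X}\operatorname{Tr}[\sigma|H_{ij}|]-B(\lambda)+B(\mu)\Big)\le2fn(1-u).\tag{D4}$$

We next show that
$$\sum_{\mathsf X}\operatorname{Tr}[\sigma|H_{ij}|]\ge c|\lambda-\mu|.\tag{D5}$$
The state $\sigma$ is a mixture of maximally mixed states on irreducible $\mathsf G$-spaces. It suffices to treat one such space, with highest weight $\nu$. Projecting $V_0$ onto it gives a nonzero intertwiner, so $\mathcal L_\lambda$ occurs in its tensor product with $\mathcal L_\mu$. Every highest weight in that product is $\mu$ plus a weight of the space. Hence $\lambda-\mu$ is one of its weights. All its weights have norm at most $|\nu|$ and the same coordinate sum. In particular, $|\nu|\ge|\lambda-\mu|$, and the common sum is zero.

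Let $y$ be a uniformly random weight of this space, counted with multiplicity. The quadratic Casimir operator is a scalar of size at least $|\nu|^2$. It is the sum of the squares of at most $d^2$ generators, which represent Hermitian matrices of unit Hilbert–Schmidt norm. Each of these matrices is $\mathsf G$-conjugate to a diagonal one, so each square has normalized trace at most $\mathbb E|y|^2$. Thus $\mathbb E|y|^2\ge|\nu|^2/d^2$. Since $|y|\le|\nu|$, it follows that $\mathbb E|y|\ge|\nu|/d^2$.

The graph with edge set $\mathsf X$ is connected, because $p$ is nonuniform. Therefore $\sum_{\mathsf X}|y_i-y_j|\ge c|y|$ for vectors with sum zero. As $H_{ij}$ equals $y_i-y_j$ on weight $y$, this proves Eq. (D5).

Insert Eq. (D5) into Eq. (D4). The resulting bracket, $c|\lambda-\mu|-B(\lambda)+B(\mu)$, is $O(n)$. Removing its prefactor $u$ costs at most $Cn(1-u)$, and Eq. (D3) follows.

**Combining the bounds.** Average Eq. (D3) and apply Eq. (D1) to $B$. This gives
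$$\beta\le C_2\alpha+C\epsilon,$$
with $C_2$ independent of $\gamma$. Choose $\gamma$ so that $C_1C_2\gamma\le1/2$. Equation (D2) then implies $\alpha,\beta=O(\epsilon)$. ∎

## Appendix E. Optimality for a known spectrum in the remaining ranges

**Large error.** Suppose that a family contains a smooth manifold of real dimension $k$. For fixed $t$, it contains at least $c(\sqrt n/t)^k$ states $\rho_s$ with pairwise Hilbert–Schmidt distances at least $t/\sqrt n$. Repeating an informationally complete measurement estimates any state with mean squared error $O(1/n)$. For a large constant $t$, there is thus a measurement $\{E_s\}$ that identifies each $\rho_s^{\otimes n}$ with probability at least $3/4$.

After compression with error at most $1/2$,
$$\tfrac14\le\operatorname{Tr}[E_s\,\mathcal D\circ\mathcal E(\rho_s^{\otimes n})]\le\operatorname{Tr}[E_s\mathcal D(I)].$$
Summing over $s$ gives
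$$d_{\rm enc}\ge cn^{k/2}.\tag{E1}$$
The orbit with spectrum $p$ has $k=2f$. This proves Eq. (1) for $\epsilon\ge n^{-1/2}$. It also proves the lower bound in Eq. (2) when $\epsilon$ is bounded away from zero.

**Small error.** Let $\eta=n\epsilon$, and assume $ne^{-c_0n}\le\eta\le\eta_0$ for a small constant $\eta_0$. Distinct partitions are at distance at least one, so Lemma 4 gives
$$\sum_{\lambda\in\mathsf T}q_\lambda K_{\lambda\lambda}u_{\lambda\lambda}\ge1-C\eta.$$
The set $\mathsf S=\{\lambda\in\mathsf T:K_{\lambda\lambda}u_{\lambda\lambda}\ge1/2\}$ therefore satisfies $q(\mathsf S^c)\le C\eta$. By Lemma 3, $d_{\rm enc}\ge cn^f|\mathsf S|$.

Let $t$ be a small constant times $\sqrt{\ln(1/\eta)}$, so that $t\sqrt n\le\gamma n$. Define
$$\mathsf B=\{\lambda\in\mathsf T:|\lambda-np|\le t\sqrt n,\ a_i(\lambda)\ge\sqrt n\text{ for all }i<r\}.$$
For small $\eta_0$ the parameter $t$ is large, and $\mathsf B$ contains all lattice points of an $(r-1)$-dimensional ball of radius $ct\sqrt n$. Hence $|\mathsf B|\ge c(t\sqrt n)^{r-1}$.

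By Lemma 2 and the choice of $t$, each point of $\mathsf B$ has probability at least $cn^{-(r-1)/2}\sqrt\eta$. It follows that
$$|\mathsf B\setminus\mathsf S|\le C\sqrt\eta\,n^{(r-1)/2}\le|\mathsf B|/2.$$
Thus $d_{\rm enc}\ge cn^f[n\ln(1/\eta)]^{(r-1)/2}$, which gives Eq. (1).

Finally, $M_p$ is nonincreasing in $\epsilon$. The range $\eta_0/n\le\epsilon\le1/n$ follows from the bound at $1/n$. The range $\epsilon<e^{-c_0n}$ follows from the bound at $e^{-c_0n}$, where $\Psi$ is already of order $n$. This completes parts (i) and (ii) of Theorem 1. ∎

## Appendix F. Precision analysis for the full model

All constants here depend only on $d$, and $\delta$ is below a small constant. Define
$$K_A(\lambda,\mu)=\sum_zh_z(\lambda)h_z(\mu)/W.$$
By Eq. (11), this kernel is symmetric, stochastic, and mean preserving. Call two points *neighbors* if $K_A(\lambda,\mu)>0$. A node is a neighbor of every point of its tent.

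Let $\mathsf Q_A$ consist of the integer vectors with sum $n$ such that $A_i/4\le a_i(\lambda)+1\le4A_i$ for all $i$. These vectors are partitions, and each partition belongs to at most $5^d$ of the sets $\mathsf Q_A$.

**Size of the moves.** The difference of two neighbors is $\xi=\sum_{i\ne j}s_iv_i$. Here $|s_i|<2w_i$, and $s_i=0$ unless $\delta A_i>1$. The vector $v_i$ changes only the gaps $i$ and $j$, and $A_j$ is maximal. Thus, for every $i$, including $j$, we have $a_i(\xi)=0$ unless $\delta A_i>1$, and
$$|a_i(\xi)|\le C\sqrt{\delta A_i}\le C\delta A_i\qquad\text{if }\delta A_i>1.$$
Consequently, all neighbors of the support of $\chi_A$ lie in $\mathsf Q_A$. Also, $\chi_A$ changes by $O(\delta)$ between neighbors.

If $\lambda\in\mathsf Q_A$ and $\delta A_i>1$, then $a_i(\lambda)\ge A_i/8$. Since $\lambda_k=\sum_{i\ge k}a_i(\lambda)$, moves from $\lambda\in\mathsf Q_A$ satisfy
$$|a_i(\xi)|\le C\delta\,a_i(\lambda),\qquad|\xi_k|\le C\min\{\delta\lambda_k,\sqrt{\delta\lambda_k}\}.\tag{F1}$$
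In particular, they preserve the number of rows. By Eq. (4) and Lemma 1, they change $\ln d_\lambda$ and $\ln\phi_\lambda$ by $O(\delta)$, and their cloning error is $O(\delta)$ whenever $q_\lambda>0$.

**Number of labels.** Within a coset, $a_i(z)$ determines $t_i(z)$ for $i\ne j$. The number of nodes in $\mathsf Q_A$ is therefore at most
$$C\prod_{i\ne j}(1+4A_i/w_i)\le C\prod_{i\ne j}\sqrt{A_i/\delta}.$$
Since $\sum_iia_i(\lambda)=n$, every scale vector that occurs has $cn\le A_j\le Cn$. This leaves a bounded number of choices for $j$ and $A_j$. Summing the geometric series over the other scales gives $O((n/\delta)^{(d-1)/2})$ labels.

**Error of the interpolation.** The output is within $O(\delta)$ of $\bigoplus_\mu\tilde q_\mu\rho_\mu$, where $\tilde q_\mu=\sum_{A,\lambda}q_\lambda\chi_A(\lambda)K_A(\lambda,\mu)$. By symmetry of $K_A$,
$$\tilde q_\mu-q_\mu=\sum_{A,\lambda}K_A(\mu,\lambda)[\chi_A(\lambda)-\chi_A(\mu)]q_\lambda+\sum_A\chi_A(\mu)\sum_\lambda K_A(\mu,\lambda)(q_\lambda-q_\mu).\tag{F2}$$
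The first term has $\ell^1$ norm at most $C\delta\sum_Aq(\mathsf Q_A)=O(\delta)$.

For the second term, set
$$Y(\mu)=\Big[\sum_k(\sqrt{\mu_k}-\sqrt{np_k})^2\Big]^{1/2}.$$
We use a theorem of O'Donnell and Wright [13, Theorem 1.7]: for every $n$ and every ordered spectrum,
$$\sum_\mu q_\mu Y(\mu)^2\le d^2.\tag{F3}$$

Fix $A$ and $\mu$ with $\chi_A(\mu)>0$. If $q_\mu=0$, all neighbors of $\mu$ have probability zero and there is no contribution. Otherwise, use Eq. (B1) with $d$ in place of $r$. Up to a factor independent of $\lambda$, it gives
$$q_\lambda\ \propto\ d_\lambda^2\,\phi_\lambda\prod_k\frac{(np_k)^{\lambda_k}}{(\lambda_k+d-k)!}.$$
For a neighbor $\mu+\xi$, the logarithm of the $k$th factorial changes by $\xi_k\ln\mu_k+O(\xi_k^2/\mu_k)$ if $\mu_k>0$, and does not change otherwise. By Eq. (F1),
$$\ln\frac{q_{\mu+\xi}}{q_\mu}=\theta(\xi)+O(\delta),\qquad\theta(\xi)=\sum_{k:\mu_k>0}\xi_k\ln\frac{np_k}{\mu_k}.$$

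Suppose first that $Y(\mu)\le c_1/\sqrt\delta$, where $c_1$ is a small constant. If $\xi_k\ne0$, Eq. (F1) implies $\mu_k\ge c/\delta$. Hence
$$\big|\sqrt{np_k/\mu_k}-1\big|\le Y(\mu)/\sqrt{\mu_k}\le1/2.$$
It follows that $|\theta(\xi)|\le C\sqrt\delta\,Y(\mu)=O(1)$, and so
$$q_{\mu+\xi}/q_\mu-1=\theta(\xi)+O\big(\delta[1+Y(\mu)^2]\big).$$
The linear term averages to zero under $K_A(\mu,\cdot)$. By Eq. (F3), these values of $\mu$ contribute $O(\delta)$ to the $\ell^1$ norm.

Suppose next that $Y(\mu)>c_1/\sqrt\delta$. By Eq. (F1), a move changes $Y$ by $O(\sqrt\delta)$, so all neighbors have $Y>c_1/(2\sqrt\delta)$. Bounding $|q_\lambda-q_\mu|$ by $q_\lambda+q_\mu$, we see that these values of $\mu$ contribute at most
$$(1+5^d)\,q\{Y>c_1/(2\sqrt\delta)\}=O(\delta),$$
again by Eq. (F3). Thus $\|\tilde q-q\|_1=O(\delta)$ for every spectrum. ∎

## Appendix G. Optimality for the full model

For $\epsilon$ bounded away from zero, use Eq. (E1) with $k=d^2-1$. By monotonicity, it remains to treat $1/n\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant.

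Let $p$ range over a fixed small closed ball of spectra with distinct positive entries. Then $r=d$ and $f=d(d-1)/2$, and $P_\lambda$ projects onto the highest weight vector. The quantities $N_\mu$, $K_{\lambda\mu}$, and $u_{\lambda\mu}$ do not depend on $p$. The estimates in Lemmas 2 and 4 are uniform on a neighborhood of the ball, because the eigenvalues and their gaps stay bounded away from zero.

Choose a constant $t$ such that each window
$$\mathsf S_p=\{\lambda\vdash n:|\lambda-np|\le t\sqrt n\}$$
has probability at least $0.9$ for its own spectrum.

Fix $p$ and an index $i$. Obtain $p'$ by multiplying $p_i$ by $e^{1/\sqrt n}$ and normalizing. Let $q'$ be its distribution of partitions, and put
$$\bar q=\frac{q+q'}2,\qquad\psi=\frac{q'-q}{q'+q}=\tanh\Big(\frac12\ln\frac{q'}q\Big).$$
The matrix $K$ moves both $q$ and $q'$ by at most $2\epsilon$ in $\ell^1$. The same is then true of $\bar q$ and of $\bar q\psi=(q'-q)/2$. Expanding the square and using $|\psi|\le1$ gives
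$$\sum_{\lambda,\mu}\bar q_\lambda K_{\lambda\mu}(\psi_\lambda-\psi_\mu)^2=\sum_\mu(\bar qK-\bar q)_\mu\psi_\mu^2-2\sum_\mu\big((\bar q\psi)K-\bar q\psi\big)_\mu\psi_\mu\le6\epsilon.$$
Since $q\le2\bar q$, we get $\mathbb E(\psi_\lambda-\psi_\mu)^2\le12\epsilon$ under the law $q_\lambda K_{\lambda\mu}$.

On $\mathsf S_p$, Eq. (6) gives
$$\ln(q'_\lambda/q_\lambda)=(\lambda_i-np_i)/\sqrt n+b+O(e^{-cn}),$$
where $b$ is bounded and independent of $\lambda$. The derivative of $\tanh$ is bounded below on bounded intervals. Hence, for $\lambda,\mu\in\mathsf S_p$,
$$|\lambda_i-\mu_i|\le C\sqrt n\,\big(|\psi_\lambda-\psi_\mu|+e^{-cn}\big).$$
Applying this argument to each $i$ yields
$$\mathbb E\big[|\lambda-\mu|^2\,1_{\{\lambda,\mu\in\mathsf S_p\}}\big]\le Cn\epsilon.$$

Both partitions lie in $\mathsf S_p$ with probability at least $0.8-\epsilon$. In Eq. (10), take $\mathsf S=\mathsf S_p$ and let $w$ be a large constant times $\sqrt{n\epsilon}$. By Markov's inequality and Lemma 4, the expectation there is at least $1/2$. Therefore
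$$\sum_{\mu\in\mathsf S_p}N_\mu\max_\lambda K_{\lambda\mu}u_{\lambda\mu}\ge c\,n^{d(d-1)/2}\,\epsilon^{-(d-1)/2}.$$
The ball contains at least $cn^{(d-1)/2}$ spectra with pairwise disjoint windows. Adding their contributions in Lemma 3 gives
$$d_{\rm enc}\ge c\,n^{(d^2-1)/2}\,\epsilon^{-(d-1)/2}.$$
This completes the proof of Theorem 1. ∎
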